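# The critical exponent of semidefinite relaxations of random $(2+p)$-SAT

Claude

*Autonomous unpublished manuscript*

De Klerk and van Maaren compared two semidefinite relaxations of random $(2+p)$-SAT by experiment: the gap relaxation, which has one constraint per clause, and the stronger relaxation of Karloff and Zwick. They proposed using the second as a source of cutting planes for the first. We show how much can be gained in this way. Take a random formula with $n$ variables, $(1+\varepsilon)n/2$ 2-clauses and $\Delta n$ 3-clauses, where $0<\varepsilon<1$ and $\Delta$ are fixed and $n\to\infty$. There are absolute constants $c,C>0$ for which the following holds with high probability. If $\Delta\ge C\varepsilon^{-5}$, the gap relaxation is infeasible. If $\Delta\le c\varepsilon^{-5}$, it remains feasible after adding every quadratic inequality that is valid for a single clause, and every branching tree that prunes with this stronger relaxation has $2^{\Omega(n)}$ leaves. Triangle inequalities that span several clauses do change the exponent: with them, $\Delta\ge C\varepsilon^{-10/3}$ suffices for infeasibility.

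**Keywords:** satisfiability, semidefinite programming, random formulae, phase transition, lower bounds

## 1. Introduction

De Klerk and van Maaren [6] tested the *gap relaxation* of [7] on random $(2+p)$-SAT formulae. Such a formula has $\alpha n$ clauses on $n$ variables. A fraction $p$ of them have length three and the others have length two. On formulae with up to 200 variables they observed that:

- the relaxation refutes many formulae whose 2-clauses alone are satisfiable;
- it refutes fewer of the unsatisfiable formulae as $p$ grows;
- for larger $p$, the relaxation of Karloff and Zwick [15] does noticeably better.

They left the behaviour on large formulae open, and suggested adding the Karloff–Zwick inequalities as cutting planes.

We determine, up to a constant factor, how many 3-clauses these relaxations need when the density of 2-clauses is $(1+\varepsilon)/2$, for fixed $0<\varepsilon<1$ and $n\to\infty$. The answer is $\Theta(\varepsilon^{-5})n$ for both. It stays the same if we allow all quadratic cuts derived from single clauses, together with a subexponential amount of branching. Thus, for $p$ close to 1, all these methods start to work at

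$$(1-p)\alpha=\tfrac12+\Theta\big((1-p)^{1/5}\big).$$

With triangle inequalities along paths of 2-clauses, the gap relaxation is already infeasible at $(1-p)\alpha=\frac12+O((1-p)^{3/10})$. Between the two values, one semidefinite program with these cuts does what Karloff–Zwick cuts can do only with exponentially many branches.

The random model is due to Monasson et al. [18]. Achlioptas et al. [2] proved that for $p\le2/5$ its satisfiability threshold is $(1-p)\alpha=1$. Achlioptas, Beame and Molloy [1] proved exponential lower bounds for resolution whenever $(1-p)\alpha<1$, for any constant density of 3-clauses. The semidefinite lower bounds for random 3-SAT [11,16,20] do not cover our range. They rest on a pairwise uniform distribution on the satisfying assignments of a clause, and a 2-clause has none. Nor can the 2-clauses be replaced by parity equations, since these are inconsistent for $\varepsilon>0$. The closest result in spirit is the exact semidefinite threshold for random regular NAE-3SAT of Deshpande et al. [8]. In that model, triangle inequalities do not move the threshold.

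Here is an informal explanation of the exponent. A 2-clause on unbiased variables forces two vectors to be antipodal. These conditions conflict on the 2-core of the graph of 2-clauses, which consists of paths of length about $1/\varepsilon$. As with an odd cycle in the MAX-CUT relaxation, one escapes by turning through an angle of about $\varepsilon$ at each step. This costs a bias of $\varepsilon^2$ on $\varepsilon^2n$ variables. Each of the $\Delta\varepsilon^2n$ 3-clauses containing such a variable then needs a correlation of $\varepsilon^2$ between its other two variables. On average, a variable shares its vector with $1/\varepsilon$ others. The correlations can be realized when $\Delta\varepsilon^2\cdot\varepsilon^{-1}\cdot(\varepsilon^2)^2$ is small.

Several tools are borrowed. Summing over clauses to control the number of true literals goes back to Feige [10]. Guédon and Vershynin [13] applied Grothendieck's inequality to sparse random instances; we need a version that respects an energy form, and obtain it by modifying Krivine's proof [17]. The lower bound uses closures in the manner of [4,11], an adversary argument as in [19], and vectors built from an orientation as in [5].

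### Outline

Section 2 defines the relaxations, and section 3 collects facts about the graph of 2-clauses. Infeasibility is proved in section 4. In section 5 we construct feasible solutions, and in section 6 we use them to bound the size of branching trees.

## 2. The relaxations and the random formulae

Variables take values in $\{-1,1\}$, with $1$ meaning true. A *vector assignment* consists of unit vectors $v_0,v_1,\dots,v_n$, where $v_0$ represents truth. For a literal $a$ on variable $i$, put $v_a=v_i$ or $v_a=-v_i$ according to its sign. Write $y_a=\langle v_0,v_a\rangle$ and $X_{ab}=\langle v_a,v_b\rangle$.

For a 2-clause $a\vee b$, the gap relaxation requires $X_{ab}=y_a+y_b-1$, that is,

$$\|v_a+v_b\|^2=2(y_a+y_b).\tag{1}$$

For a 3-clause, number the literals $1,2,3$ and put $P_1=X_{23}-y_1$, $P_2=X_{13}-y_2$ and $P_3=X_{12}-y_3$. The gap relaxation requires

$$P_1+P_2+P_3\le0.\tag{2}$$

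The Karloff–Zwick inequalities are $P_i+P_j\le0$ for $i\ne j$. The *triangle inequalities* say that $\|v_a-v_b\|^2$ is a semimetric on the set of all literals.

**Definition 2.1.** The *clausewise relaxation* asks for a vector assignment such that each clause has a probability distribution on its satisfying assignments with first moments $y_a$ and second moments $X_{ab}$.

This is the canonical relaxation of [15]. Its solutions satisfy every quadratic equation or inequality that is valid for a single clause, including (1), (2) and the Karloff–Zwick inequalities.

**Definition 2.2.** A *branching tree* for a formula is a binary decision tree on its variables with the following property. At each leaf, with partial assignment $\rho$, the clausewise relaxation has no solution in which $v_i=\rho(i)v_0$ for all assigned $i$.

Let $\Phi=\Phi(n,\varepsilon,\Delta)$ consist of $\lfloor(1+\varepsilon)n/2\rfloor$ 2-clauses and $\lfloor\Delta n\rfloor$ 3-clauses. They are chosen independently and uniformly, each on distinct variables. "Whp" means with probability tending to 1 as $n\to\infty$, with all other parameters fixed. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume that $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$, and remove this assumption when we state the theorems.

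## 3. The graph of 2-clauses

Let $G$ be the multigraph on the variables whose edges are the 2-clauses. Put $\lambda=1+\varepsilon$. Let $\mathcal T$ be the Galton–Watson tree with Poisson($\lambda$) offspring, with independent uniform signs at both ends of each edge. We use three standard facts [9,14].

- *Local convergence.* Suppose $f(i)$ depends only on a ball of fixed radius about $i$, and is bounded by a polynomial in the size of that ball. Then $\frac1n\sum_if(i)$ converges in probability to the expectation of $f$ at the root of $\mathcal T$.
- *Path counting.* The expected number of $\ell$-edge paths from the root of $\mathcal T$ with a given property is $\lambda^\ell$ times the probability that a *spine* has the property. A spine is an $\ell$-edge path with an independent copy of $\mathcal T$, its *side tree*, rooted at each vertex.
- *The giant component.* Whp it has $\zeta n+o(n)$ vertices and $\lambda\zeta(1-\zeta/2)n+o(n)$ edges, where $\zeta>0$ solves $1-\zeta=e^{-\lambda\zeta}$. Its edges therefore outnumber its vertices by $(\frac23+O(\varepsilon))\varepsilon^3n$.

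Let $q_r$ be the probability that $\mathcal T$ has height at least $r$. Then $q_{r+1}=1-e^{-\lambda q_r}$. Since $\frac1x+\frac12\le\frac1{1-e^{-x}}\le\frac1x+1$, induction gives

$$\frac1{r+1}\le q_r\le\frac{2\lambda^r}{r+1}.\tag{3}$$

In particular, $q_r\le6/(r+1)$ for $r\le1/\varepsilon$.

For integers $1\le r\le L\le1/\varepsilon$, let $E(r,L)$ be the set of edges that occupy one of the positions $r,\dots,L$ on some path with $2L$ edges. Write $\deg e$ for the sum of the degrees of the ends of $e$. Whp

$$\sum_{e\in E(r,L)}\deg e\le\frac{Cn}{rL}.\tag{4}$$

Indeed, the two side trees of such an edge have heights at least $r-1$ and $L$. If the root of $\mathcal T$ has $N$ children, Poisson thinning gives, for $1\le h\le1/\varepsilon$,

$$\mathbb E[(1+N)\mathbf 1_{\text{height}\ge h}]\le q_h+\lambda q_h+\lambda q_{h-1}\le C/(h+1).$$

The final bound also holds for $h=0$. Now (4) follows from the first two facts.

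Put $L_0=\lfloor1/\varepsilon\rfloor$ and $\mathcal K=E(L_0,L_0)$. Whp $|\mathcal K|\le C\varepsilon^2n$. Every edge of the 2-core whose neighbourhood of radius $2L_0$ is a tree belongs to $\mathcal K$. Thus whp $\mathcal K$ misses only $o(n)$ edges of the 2-core.

## 4. Detecting unsatisfiability

We bound the quantity

$$\mathcal E_{\mathcal K}(v)=\sum_{(a\vee b)\in\mathcal K}\|v_a+v_b\|^2$$

from below using the 2-clauses, and from above using the 3-clauses.

### 4.1. The lower estimate

**Lemma 4.1.** Whp every vector assignment has $\mathcal E_{\mathcal K}(v)\ge c\varepsilon^4n$, and every vector assignment that satisfies the triangle inequalities has $\mathcal E_{\mathcal K}(v)\ge c\varepsilon^3n$.

*Proof.* Let $\kappa\ge\varepsilon^3n/2$ be the number of edges minus the number of vertices in the giant component. Its 2-core is a subdivision of a multigraph of minimum degree at least three, with $V\le2\kappa$ vertices and $V+\kappa\le3\kappa$ edges.

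Associate the equation $a=-b$ with the clause $a\vee b$. Composing these equations along a subdivided edge $\pi$ gives an equation $x_i=s_\pi x_j$ between its ends. Given the unsigned graph, the signs $s_\pi$ are independent and uniform. The probability that some assignment violates at most $\kappa/20$ of these equations is at most

$$2^V2^{-V-\kappa}(60e)^{\kappa/20}=o(1).$$

Put $d_\pi=\|v_i-s_\pi v_j\|$. Rounding with a random hyperplane [12] violates the equation of $\pi$ with probability at most $d_\pi/2$. Hence $\sum_\pi d_\pi\ge\kappa/10$.

Now $d_\pi$ is at most the sum of $\|v_a+v_b\|$ along $\pi$. By Cauchy–Schwarz,

$$\mathcal E_{\mathcal K}(v)\ge(\kappa/10-o(n))^2/|\mathcal K|\ge c\varepsilon^4n.$$

Under the triangle inequalities, $d_\pi^2$ is at most the sum of $\|v_a+v_b\|^2$ along $\pi$. In that case $\mathcal E_{\mathcal K}(v)+o(n)\ge\sum_\pi d_\pi^2\ge\kappa/300$. ∎

### 4.2. An inequality of Grothendieck type

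Consider a quadratic form on $\mathbb R^n$,

$$Q(x)=\sum_{e=(a\vee b)}w_e(x_a+x_b)^2+\sum_im_ix_i^2,\qquad w_e,m_i\ge0,$$

where $x_a=\pm x_i$ according to the sign of $a$. Define $Q(v)$ in the same way, with squared norms.

**Lemma 4.2.** Suppose that $x_i^2\le\varrho\,Q(x)$ for all $x$ and all $i$ in a set $I$. Let $a_t,b_t$ be literals on $I$, let $\omega_t$ be real numbers, and let $\xi_t$ be independent uniform signs. Then, for $\tau>0$,

$$\mathbb E\sup_v\Big\{\sum_t\xi_t\omega_tX_{a_tb_t}-\tau Q(v)\Big\}\le\frac{C\varrho}{\tau}\sum_t\omega_t^2,$$

where $v$ ranges over all vector assignments. The same holds with $y_{a_t}$ in place of $X_{a_tb_t}$.

*Proof.* Each functional $x\mapsto x_{a_t}$ has norm at most $\sqrt\varrho$ in the Hilbert norm dual to $\sqrt Q$. So if the $g_t$ are independent, with mean zero and variance one, then

$$\mathbb E\sup_{x\in\mathbb R^n}\Big\{\sum_tg_t\omega_tx_{a_t}-\tau Q(x)\Big\}\le\frac{\varrho}{4\tau}\sum_t\omega_t^2.\tag{5}$$

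Since $Q(y)\le Q(v)$, this proves the last assertion.

Put $s=\sin1$ and expand $\arcsin(st)=\sum_j\beta_jt^{2j+1}$. Then $\beta_j>0$, $\sum_j\beta_j=1$, and $\operatorname{arcsinh}(st)=\sum_j(-1)^j\beta_jt^{2j+1}$. The vectors

$$v_a'=\bigoplus_j\sqrt{\beta_j}\,v_a^{\otimes(2j+1)},\qquad v_a''=\bigoplus_j(-1)^j\sqrt{\beta_j}\,v_a^{\otimes(2j+1)}$$

have unit length and change sign with $a$. They satisfy $\langle v_a',v_b''\rangle=\operatorname{arcsinh}(sX_{ab})$. The derivative of $\arcsin(st)$ on $[-1,1]$ is at most $\tan1<2$, so

$$\|v_a'+v_b'\|^2=\|v_a''+v_b''\|^2\le2\|v_a+v_b\|^2.$$

Take a standard Gaussian vector $g$ in their span, and put $x_i=\sin\langle g,v_i'\rangle$ and $z_i=\sin\langle g,v_i''\rangle$. For unit vectors $u,u'$ one has $\mathbb E[\sin\langle g,u\rangle\sin\langle g,u'\rangle]=e^{-1}\sinh\langle u,u'\rangle$. Moreover, the sine is odd, bounded by 1 and 1-Lipschitz. Therefore

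$$X_{ab}=\frac es\,\mathbb E[x_az_b],\qquad\mathbb EQ(x)\le2Q(v),\qquad\mathbb EQ(z)\le2Q(v).$$

The supremum in the lemma is consequently at most

$$\sup_{x,z\in[-1,1]^n}\Big\{\frac es\sum_t\xi_t\omega_tx_{a_t}z_{b_t}-\frac\tau4Q(x)-\frac\tau4Q(z)\Big\}.$$

By Jensen's inequality, its expectation does not decrease if $\xi_t$ is replaced by $\sqrt{\pi/2}\,g_t$, with $g_t$ standard Gaussian.

The Sudakov–Fernique inequality [3, theorem 2.2.3] says that, of two Gaussian processes with the same means, the one with larger mean square increments has the larger expected supremum. On $[-1,1]$ we have $(xz-x'z')^2\le2(x-x')^2+2(z-z')^2$. We may thus replace $g_tx_{a_t}z_{b_t}$ by $\sqrt2(g_tx_{a_t}+g_t'z_{b_t})$, with new independent Gaussians $g_t'$. The supremum now splits into two, and (5) bounds each. ∎

### 4.3. The upper estimate

**Lemma 4.3.** Let $L$ be an integer with $2\le L\le1/\varepsilon$, and let $\Delta\ge4L^5$. Whp every solution of the gap relaxation satisfies

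$$\mathcal E_{\mathcal K}(v)\le C\varepsilon n/\sqrt{L\Delta}.$$

*Proof.* We first choose weights, using only the 2-clauses. Let $r(e)$ be the largest $r$ with $e\in E(r,L)$, or $0$ if there is none. Note that $r(e)=L$ on $\mathcal K$. Let $S$ be the set of ends of edges with $r(e)\ge L/2$. Put

$$w_e=\Big(\frac{r(e)}L\Big)^{3/4}+\frac{\mathbf 1_{e\in\mathcal K}}{\varepsilon L},\qquad\mathcal E(x)=\sum_ew_e(x_a+x_b)^2,\qquad Q(x)=\mathcal E(x)+\frac1{L^2}\sum_{i\in S}x_i^2.$$

For a literal $a$, let $d(a)$ be the total weight of the 2-clauses containing $a$. Let $A$ be the set of starting points of paths with $2L$ edges. Whp

$$|A|\ge\frac n{3L},\qquad|S|\le\frac{Cn}{L^2},\qquad\sum_ad(a)^2\le\frac{Cn}{L^2}.\tag{6}$$

The first two bounds follow from (3) and (4). For the third, Cauchy–Schwarz and (4) give

$$\sum_ad(a)^2\le\sum_ew_e^2\deg e\le C\sum_{r\le L}\frac{r^{1/2}}{L^{3/2}}\cdot\frac n{rL}+\frac{C\varepsilon^2n}{(\varepsilon L)^2}.$$

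Let $I\supseteq A$ be the set of ends of edges of positive weight. Each $i\in I$ is one of the vertices $i_0,\dots,i_L$ of a path $i_0,\dots,i_{2L}$. For $L/2\le r\le L$ we have $i_r\in S$, and $|x_i|$ exceeds $|x_{i_r}|$ by at most the sum of $|x_a+x_b|$ over the first $L$ edges. Average over these $r$, and apply Cauchy–Schwarz with $\sum_{r\le L}(L/r)^{3/4}\le4L$. This gives

$$x_i^2\le6L\,Q(x)\qquad(i\in I).\tag{7}$$

Now fix 2-clauses that satisfy (6) and have maximum degree at most $\log n$, as holds whp. Draw the $m=\lfloor\Delta n\rfloor$ 3-clauses as triples of independent uniform literals. The probability that no triple repeats a variable is bounded away from zero, so it suffices to work in this model.

If the $t$-th triple is $(a_1,a_2,a_3)$, let $\omega_t=d(\neg a_1)$ when $a_2$ and $a_3$ are both on $A$, and let $\omega_t=0$ otherwise. Let $f_t(v)=\omega_t(P_1+P_2+P_3)$. All terms involving $a_2$ or $a_3$ have mean zero, by symmetry of the signs. So for every $v$ satisfying (1),

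$$\sum_t\mathbb Ef_t(v)=\frac{m|A|^2}{2n^3}\sum_ad(a)y_a=\mu\,\mathcal E(v),\qquad\mu:=\frac{m|A|^2}{4n^3}\ge\frac{\Delta}{40L^2}.$$

Put $\theta=\sqrt{L^5/\Delta}\le1/2$ and

$$Y=\sup_v\Big\{\sum_t\big(\mathbb Ef_t(v)-f_t(v)\big)-\theta\mu Q(v)\Big\}.$$

Symmetrization with an independent copy of the triples gives

$$\mathbb EY\le2\,\mathbb E\sup_v\Big\{\sum_t\xi_tf_t(v)-\tfrac12\theta\mu Q(v)\Big\}.$$

Split $f_t$ into its six terms. Conditionally on the triples, apply lemma 4.2 to each term, with $\tau=\theta\mu/12$ and, by (7), $\varrho=6L$. Since $\sum_t\mathbb E\omega_t^2=2\mu\sum_ad(a)^2$, we obtain $\mathbb EY\le Cn/(\theta L)$. Changing one triple changes $Y$ by $O(\log n)$. By the bounded differences inequality, $Y\le Cn/(\theta L)$ whp.

A solution of the gap relaxation has $f_t(v)\le0$ for all $t$. Hence

$$\mu\mathcal E(v)\le Y+\theta\mu\big(\mathcal E(v)+|S|/L^2\big),$$

and so

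$$\mathcal E(v)\le Cn\Big(\frac L{\theta\Delta}+\frac\theta{L^4}\Big)\le\frac{Cn}{\sqrt{L^3\Delta}}.$$

Finally, $\mathcal E_{\mathcal K}(v)\le\varepsilon L\,\mathcal E(v)$. ∎

Take $L=\lfloor1/\varepsilon\rfloor$. If $\Delta\ge C\varepsilon^{-5}$, lemma 4.3 contradicts the first bound of lemma 4.1. Take instead $L=\lfloor\varepsilon^{-2/3}\rfloor$. If $\Delta\ge C\varepsilon^{-10/3}$, it contradicts the second. For $\varepsilon>\varepsilon_0$, discard the surplus 2-clauses and enlarge $C$. We have proved the following.

**Theorem 4.4.** There is an absolute constant $C$ such that, for fixed $0<\varepsilon<1$ and $\Delta$:

1. if $\Delta\ge C\varepsilon^{-5}$, the gap relaxation of $\Phi(n,\varepsilon,\Delta)$ is infeasible whp;
2. if $\Delta\ge C\varepsilon^{-10/3}$, the gap relaxation with triangle inequalities is infeasible whp.

The proof of part 2 uses at most one triangle inequality per edge of the 2-core. These $O(\varepsilon^2n)$ inequalities can be read off from the 2-clauses.

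## 5. Constructing feasible solutions

From now on $\Delta=c_0\varepsilon^{-5}$, where the absolute constant $c_0$ is chosen in lemma 5.2.

### 5.1. Hinges and links

Put $k=2\lfloor\gamma/\varepsilon\rfloor$ and $R=100k$, for a small absolute constant $\gamma>0$. A *hinge* is a variable that occurs in exactly two 2-clauses, with the same sign in both. A hinge can be given a bias without affecting the biases of its neighbours. A *junction* is a vertex of $G$ at which three $R$-edge paths start, with different first edges.

Delete all junctions. A component of what remains is a *link* if:

- it is a tree of diameter at most $5R$;
- exactly two edges join it to junctions, and these two junctions are distinct;
- the path through it from one junction to the other, its *axis*, contains $k$ pairwise nonadjacent hinges.

In each link choose such hinges $h_1,\dots,h_k$, in order along the axis, without looking at the 3-clauses. The edge leaving $h_{k/2}$ towards $h_{k/2+1}$ is the *cut edge* of the link. Let $H$ be the set of all chosen hinges. Call a path *open* if it contains no complete axis. A path without cut edges is open.

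**Lemma 5.1.** If $\gamma$ is small enough, the expected number of open $\ell$-edge paths from the root of $\mathcal T$ is at most $Ce^{-400\varepsilon\ell}$.

*Proof.* Consider a spine with $\ell$ edges. A spine vertex at distance at least $R$ from both ends is a junction exactly when its side tree has height at least $R$. If it is not a junction, its side tree contains no junction.

Among these spine vertices, choose at least $\ell/(3R)-2$ disjoint windows of $3R$ consecutive vertices. Call a window successful if its first and last thirds each contain a junction, while its middle third contains no junction and has at least $k$ hinges in even positions. A successful window contains an axis.

Different windows succeed independently. By (3), the conditions on junctions hold with probability at least an absolute constant. Given these conditions, the $50k$ even positions of the middle third are hinges independently, each with probability at least $e^{-\lambda}/2>1/15$. So a window succeeds with probability at least an absolute constant that does not depend on $\gamma$.

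The required expectation is therefore at most $C\lambda^\ell e^{-c\ell/R}$. Choose $\gamma$ so that $c/R\ge401\varepsilon$. ∎

Let $N$ be the number of vertices reached from the root by open paths. Then $\mathbb EN\le C/\varepsilon$. The size of generation $\ell$ has second moment at most $(\ell+1)\lambda^{2\ell}$, and this generation contributes to $N$ with probability at most $Ce^{-400\varepsilon\ell}$. The inequalities of Minkowski and Hölder give

$$\|N\|_{3/2}\le C\sum_\ell\sqrt{\ell+1}\,\lambda^\ell e^{-400\varepsilon\ell/6}\le C\varepsilon^{-3/2}.$$

An *implication path* is a path of $G$ in which each inner variable has opposite signs in its two path edges. The expected number of these with $\ell\ge1$ edges from the root is $2(\lambda/2)^\ell$.

Let $T>5R+1$ be a large integer, to be chosen in terms of $\varepsilon$. A variable is *bad* if an open path or an implication path with $T$ edges starts at it. Delete the cut edges from $G$, and remove the bad variables from the vertex set of each component. Call the resulting nonempty sets *blocks*. By local convergence, whp

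$$\#\{\text{bad variables}\}\le Ce^{-400\varepsilon T}n,\qquad|H|\le C\varepsilon^2n,\tag{8}$$

$$\sum_{\text{blocks }B}|B|^2\le C\varepsilon^{-1}n,\qquad\sum_{\text{blocks }B}|B|^{5/2}\le C\varepsilon^{-9/4}n.\tag{9}$$

For the bound on $|H|$, note that in $\mathcal T$ a hinge on an axis starts $R$-edge paths in both directions. This has probability at most $q_{R-1}^2$. For (9), note that all of a block is reached by open paths from any one of its variables, and that these paths have fewer than $T$ edges.

### 5.2. Distributing the 3-clauses

Form a multigraph on the blocks as follows. Whenever a variable of a 3-clause lies in $H$ and its other two variables are not bad, join the blocks of those two variables by an edge. Loops are allowed. Put $D=\lfloor k^4/200\rfloor$.

**Lemma 5.2.** If $c_0$ is small enough, then whp this multigraph has an orientation with all outdegrees at most $D$.

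*Proof.* By Hall's theorem, it suffices to show that any $s$ blocks span at most $Ds$ edges. Fix the 2-clauses, and let $U$ be a union of $s$ blocks. By (9) and Hölder's inequality,

$$|U|^2\le C\varepsilon^{-1}sn\,\psi,\qquad\psi:=\min\{1,\varepsilon^{-1}(s/n)^{1/5}\}.$$

The number of 3-clauses with a variable in $H$ and the other two in $U$ is binomial. Its mean is at most $C\Delta|H||U|^2/n^2\le Cc_0\varepsilon^{-4}s\psi$. Choose $c_0$ so that this is at most $e^{-2}\psi Ds/3$.

Each clause gives at most three edges. So $U$ spans more than $Ds$ edges with probability at most $(\psi/e)^{Ds/3}$. There are at most $(en/s)^s$ choices of $U$, and

$$(en/s)(\psi/e)^{D/3}\le s/(2n).$$

For $s/n<\varepsilon^{10}$, this holds because $\psi\le(s/n)^{1/10}$. For $s/n\ge\varepsilon^{10}$, it holds because $D\ge c\varepsilon^{-4}$ and $\varepsilon$ is small. Finally, $\sum_{1\le s\le n}(s/2n)^s=o(1)$. ∎

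### 5.3. Closed sets of variables

The bad variables will receive truth values. This shortens some 3-clauses, and we must keep the shortened clauses far apart.

Give each 2-clause $\mathbf C$ the length $\ell_{\mathbf C}=1$, and each 3-clause the length $\ell_{\mathbf C}=T$. Let $\Gamma$ be the variable–clause incidence graph of $\Phi$, in which the edges at $\mathbf C$ have length $\ell_{\mathbf C}/2$. For a set $U$ of variables, put

$$\operatorname{exc}(U)=\sum_{\mathbf C}(|\mathbf C\cap U|-1)^+-|U|,\qquad\operatorname{len}(U)=\sum_{\mathbf C}\ell_{\mathbf C}(|\mathbf C\cap U|-1)^+.$$

Let $\delta=e^{-300\varepsilon T}$.

**Lemma 5.3.** If $T$ is large enough, then whp $\operatorname{exc}(U)\le\operatorname{len}(U)/(200T)$ for all $U$ with $|U|\le\delta n$.

*Proof.* Suppose $U$ violates the bound. Take the subgraph of $\Gamma$ induced by $U$ and the clauses with at least two variables in $U$. Repeatedly delete nodes of degree at most one, and then delete the components that are cycles. In what remains, the edges outnumber the nodes by some $\kappa\ge\operatorname{exc}(U)\ge1$, and the clauses have total length at most $200T\kappa$.

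Mark the variables that have degree at least three or are adjacent to a 3-clause. Their number $s$ satisfies $1\le s\le\min\{\delta n,602\kappa\}$. The subgraph consists of $j_1$ paths of 2-clauses between marked variables (possibly with equal ends), $j_2$ 3-clauses of degree two, and $j_3$ 3-clauses of degree three. Here $\kappa=j_1+j_2+2j_3-s$.

For large $n$, the expected number of $\ell$-edge paths with given ends is at most $e^{\varepsilon\ell}/n$. Distinct clauses are independent. So the expected number of subgraphs with these parameters is at most

$$\frac{n^s}{s!}\cdot\frac{(s^2/n)^{j_1}}{j_1!}\cdot\frac{(4\Delta s^2/n)^{j_2}}{j_2!}\cdot\frac{(\Delta s^3/n^2)^{j_3}}{j_3!}\cdot\binom{200T\kappa}{j_1}e^{200\varepsilon T\kappa},$$

where the binomial coefficient counts the choices of path lengths. Use $s^j/j!\le e^s$, the bound $\binom{200T\kappa}{j_1}\le T^{j_1}e^{200\kappa}$, and $j_1\le603\kappa$. Summing over $s,j_1,j_2,j_3$ gives at most

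$$\Big(MT^{603}e^{200\varepsilon T}\min\{\delta,602\kappa/n\}\Big)^\kappa,$$

where $M$ depends only on $\Delta$. For large $T$ the bracket is at most $1/2$, and for fixed $\kappa$ it tends to zero as $n\to\infty$. The sum over $\kappa\ge1$ is therefore $o(1)$. ∎

Put $\varphi(U)=\operatorname{exc}(U)-\operatorname{len}(U)/(100T)$. Each clause makes a nonnegative contribution to $\varphi$, which increases with $U$. In particular, adding a variable lowers $\varphi$ by at most one.

If $|U|\le\delta n$ and $\varphi(U)\ge-s$, lemma 5.3 gives $\operatorname{len}(U)\le200Ts$. Hence

$$|U|\le\operatorname{len}(U)-\operatorname{exc}(U)\le300Ts.\tag{10}$$

Let $S_0$ consist of the bad variables and the variables on cycles of $\Gamma$ of length less than $100T$. The expected number of the latter is bounded as $n\to\infty$. Put $\beta=\delta/(1200T)$. By (8), we can take $T$ so large that $|S_0|\le\beta n$ whp.

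**Definition 5.4.** A set $W$ of variables is *closed* if $S_0\subseteq W$, $|W|\le\delta n/2$, and $\varphi(U)\le\varphi(W)$ for all $U\supseteq W$ with $|U|\le\delta n$. A *state* is a pair $(W,\sigma)$, where $W$ is closed and $\sigma$ is an assignment to $W$ that falsifies no clause.

A *port* of a closed set $W$ is a clause with variables both inside and outside $W$. Suppose two ports were joined in $\Gamma-W$ by a path of length less than $99T$. This path would have $j$ variables and $j+1$ clauses, the clauses having total length less than $100T$. Adding its variables to $W$ would increase $\varphi$, which is impossible. Also, $\Gamma-W$ has no cycle shorter than $100T$. Therefore

$$\text{in }\Gamma-W,\text{ the balls of radius }40T\text{ about the ports are disjoint trees.}\tag{11}$$

### 5.4. The vectors

**Lemma 5.5.** Whp the following holds for every state $(W,\sigma)$. Unit propagation extends $\sigma$, without conflict, to a partial assignment $\sigma^*$. The clausewise relaxation has a solution with $v_i=\sigma^*(i)v_0$ for all variables assigned by $\sigma^*$.

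*Proof.* **Step 1: propagation.** Propagation starts at the ports that have become unit clauses. From each of them it follows implication paths, which have fewer than $T$ edges outside $W$. By (11), the variables reached form disjoint trees. No other port meets these trees, and no clause other than their own edges contains two of their variables. Thus no conflict and no further unit clause arises.

Call the unassigned variables *free*. The simplified formula consists of the clauses of $\Phi$ on free variables, together with some *new* 2-clauses, which are shortened 3-clauses. The variables reached by propagation, and those of the new 2-clauses, lie within distance $3T$ of a port.

**Step 2: cells.** Call a link *intact* if its vertices and its two junctions are free, and none of its vertices occurs in a new 2-clause. Take the graph of 2-clauses of the simplified formula, and delete the cut edges of intact links. Call the components *cells*.

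An edge of a cell is *special* if it is a new 2-clause or the cut edge of a link that is not intact. A cell is special if it has a special edge. Since $T>5R+1$, the ends of a special edge lie within distance $4T$ of a port.

A path in a cell that avoids special edges is open, so it has fewer than $T$ edges. A nonspecial cell is therefore a tree of diameter less than $T$, contained in a block. Every variable of a special cell lies within distance $5T$ of a port, and by (11) this is the same port for the whole cell. Thus every cell is a tree whose paths have length at most $10T$ in $\Gamma$.

Contract the cells to points. Let $\mathcal H$ be the resulting hypergraph whose hyperedges are the cut edges of intact links and the free parts of the 3-clauses of $\Phi$, other than the new 2-clauses. A cycle with $r\ge1$ hyperedges lifts to a cycle in $\Gamma-W$ of length at most $11rT$. Hence

$$\mathcal H\text{ has no cycle with at most five hyperedges.}\tag{12}$$

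**Step 3: the 2-clauses.** Suppose that each cell $Z$ has a unit vector $u_Z\perp v_0$, and that cells joined by a cut edge have orthogonal vectors. These vectors will be constructed in step 4.

As $Z$ is a tree, it has an assignment $s^Z$ that gives opposite values to the two literals of each of its edges. If $i\in Z$ lies in no intact link, put $v_i=s_i^Zu_Z$.

Now consider an intact link whose cut edge joins $Z$, on the side of $h_1$, to $Z'$. Extend both $s^Z$ and $s^{Z'}$ over the whole link by the same rule. Deleting $h_1,\dots,h_k$ splits the link, together with its junctions, into parts numbered $0,\dots,k$. Put $\vartheta_i=j\pi/(2k)$ on part $j$, and $\vartheta_{h_j}=(j-\frac12)\pi/(2k)$. Define

$$\tilde v_i=s_i^Z\cos\vartheta_i\,u_Z+s_i^{Z'}\sin\vartheta_i\,u_{Z'}.$$

Put $v_i=\tilde v_i$ except at the chosen hinges. This agrees with the earlier definition at the junctions. If a chosen hinge occurs in its 2-clauses as the literal $h$, put

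$$v_h=\eta v_0+\sqrt{1-\eta^2}\,\tilde v_h,\qquad\eta=\frac{\sin^2(\pi/4k)}{1+\cos^2(\pi/4k)}\le k^{-2}.$$

A 2-clause $a\vee b$ of the simplified formula that contains no such hinge has $y_a=y_b=0$ and $X_{ab}=-1$. These are the moments of the uniform distribution on $(1,-1)$ and $(-1,1)$.

A clause $a\vee h$ has $y_a=0$, $y_h=\eta$ and $X_{ah}=-\sqrt{1-\eta^2}\cos(\pi/4k)=\eta-1$. These are the moments obtained by giving $(1,1)$, $(1,-1)$ and $(-1,1)$ the probabilities $\eta/2$, $(1-\eta)/2$ and $1/2$.

Every free literal now has the form

$$v_a=y_av_0+\alpha_au_{Z(a)}+\alpha_a'u_{Z'(a)},\qquad|y_a|\in\{0,\eta\},\quad|\alpha_a|\ge2/3.\tag{13}$$

Here $Z(a)$ is its own cell. The last term occurs only inside an intact link, and $Z'(a)$ is then the cell across the cut edge.

**Step 4: the cell vectors.** Consider a 3-clause with three free literals $1,2,3$. For each $i$ with $y_i\ne0$, write $\{i,j,l\}=\{1,2,3\}$ and join $Z(j)$ to $Z(l)$ by a *demand edge* of value

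$$b_i=-\frac{2|y_i|}{\alpha_j\alpha_l},\qquad\text{so that}\quad|b_i|\le5|y_i|.$$

When $y_i=0$, put $b_i=0$. By (12), the demand edges have no loops or parallel pairs.

We orient them with outdegrees at most $D+2$. Edges between nonspecial cells take their orientation from lemma 5.2, and contribute at most $D$.

The 3-clauses that meet special cells form no cycle in $\mathcal H$. Indeed, such a cycle would lift to a cycle of $\Gamma-W$ staying within distance $20T$ of the ports, contrary to (11). Root the components of this hyperforest, and orient each of its demand edges away from an end that is a child of the corresponding clause. A cell is a child of at most one clause, so this adds at most two to its outdegree.

Take orthonormal vectors $g_Z,g_Z'$, all orthogonal to $v_0$, and put

$$u_Z=\frac1{\sqrt2}g_Z+\sqrt2\sum_{e:\,Z\to Z''}b_e\,g_{Z''}+t_Zg_Z'.$$

The first two terms have squared norm at most $\frac12+50\eta^2(D+2)\le1$. So $t_Z$ can be chosen to make $u_Z$ a unit vector.

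For distinct cells, $\langle u_Z,u_{Z'}\rangle$ is the value of the demand edge between them, if there is one, plus $2b_eb_{e'}$ for each pair of edges from $Z$ and $Z'$ to a common cell. It therefore vanishes unless the cells are joined by at most two demand edges. By (12), cells joined by a cut edge have orthogonal vectors, as step 3 required.

**Step 5: the 3-clauses.** Let $j,l$ be two free literals of a 3-clause that did not become a new 2-clause. Expand $X_{jl}$ using (13). By (12), all terms involving $Z'(j)$ or $Z'(l)$ vanish, and only the demand edges of this same clause contribute to $\langle u_{Z(j)},u_{Z(l)}\rangle$.

If the clause is satisfied by $\sigma^*$, it has no demand edges. Then $X_{jl}=y_jy_l$, and a product distribution serves. A product distribution also serves for every satisfied clause with fewer than two free variables.

If all three literals are free, then

$$\big|X_{jl}+2|y_i|\big|\le|y_jy_l|+2|b_jb_l|\le51|y_jy_l|.$$

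Thus $P_i\le-|y_i|+51|y_jy_l|$, and

$$P_i+P_j\le(51\eta-1)(|y_i|+|y_j|)\le0.$$

Give the point $z\in\{-1,1\}^3$ the mass

$$\frac18\Big(1+\sum_iy_iz_i+\sum_{j<l}X_{jl}z_jz_l+(1+P_1+P_2+P_3)z_1z_2z_3\Big).$$

These masses sum to one and have the required moments. The mass of $(-1,-1,-1)$ is zero. The point at which only $z_i$ is negative has mass $-(P_j+P_l)/4\ge0$. The other four points have mass $\frac14+O(\eta)>0$. ∎

## 6. Combining the relaxation with branching

We now show that either value of a free variable is compatible with a state.

**Lemma 6.1.** Let $(W,\sigma)$ be a state, let $x$ be a variable not assigned by $\sigma^*$, and let $U\supseteq W\cup\{x\}$ with $|U|\le\delta n$. For either value of $x$, there is an extension of $\sigma$ to $U$ that gives $x$ this value and falsifies no clause.

*Proof.* Suppose not. Simplify the clauses contained in $U$ by $\sigma$, add the unit clause prescribing $x$, and take a minimal unsatisfiable subset $\Psi$. Its incidence graph is connected, and each of its variables occurs with both signs. Let $V$ be its set of variables, $\nu$ its cycle rank, and $t$ the number of its clauses that come from ports.

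The leaves of the incidence graph are unit clauses, so there are at most $t+1$ of them. Hence at most $2\nu+t-1$ nodes have degree three or more. Mark these nodes, the ports and the added unit clause. This marks at most $2(\nu+t)$ nodes.

The marked nodes divide the graph into at most $3(\nu+t)$ segments, where an unmarked cycle counts as one segment. The unmarked clauses of a segment form an implication path outside $W$, possibly with equal ends. So each segment has at most $T$ of them.

Now pass from $W$ to $W\cup V$. The clauses of $\Phi$ represented in $\Psi$ increase $\sum_{\mathbf C}(|\mathbf C\cap\cdot\,|-1)^+$ by $|V|+\nu+t-1$. They increase $\operatorname{len}$ by at most $7T(\nu+t)$, since a marked clause contributes at most $2T$. As $W$ is closed,

$$\nu+t-1\le\tfrac7{100}(\nu+t),$$

and so $\nu+t\le1$.

If $\nu=1$, then $\Gamma-W$ has a cycle of length at most $7T$, which is impossible. If $\nu=0$, the graph is a path from a unit port to the added unit clause. Unit propagation then assigns $x$, a contradiction. ∎

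We also need an initial state. The theorem of Achlioptas, Beame and Molloy [1] says the following. For a fixed density of 2-clauses below one and any fixed density of 3-clauses, whp the random formula has no resolution refutation of size less than $2^{\delta'n}$, where $\delta'>0$ depends only on the densities. An unsatisfiable formula on $s$ variables has a refutation of size at most $2^{s+1}$. Taking $T$ large enough, we may therefore assume that every subformula of $\Phi$ on at most $\delta n$ variables is satisfiable.

Let $W$ maximize $\varphi$ among the supersets of $S_0$ of size at most $\delta n$. Then $\varphi(W)\ge-\beta n$, so $W$ is closed by (10). Choose $\sigma$ to satisfy the clauses contained in $W$. Lemma 5.5 now shows that the clausewise relaxation is feasible.

Given a branching tree, descend from its root, keeping a state $(W,\sigma)$ such that $\sigma^*$ extends the assignment at the current node. By lemma 5.5, such a node is never a leaf. Suppose the node queries $x$.

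1. If $\sigma^*$ assigns $x$, follow that value and keep the state.
2. Otherwise choose either value. Let $W'$ maximize $\varphi$ among the supersets of $W\cup\{x\}$ of size at most $\delta n$. Extend $\sigma$ to $W'$ by lemma 6.1.

After $j\le\beta n$ steps of the second kind, the current set has $\varphi\ge-\beta n-j$. By (10) its size is at most $\delta n/2$, so we still have a state. Unit propagation from the new assignment has no conflict, so it reproduces all values propagated earlier.

The descent can thus make $\lfloor\beta n\rfloor$ free choices. Different sequences of choices lead to disjoint subtrees, so the tree has at least $2^{\lfloor\beta n\rfloor}$ leaves.

Smaller values of $\Delta$ are covered because deleting clauses preserves feasibility. To cover $\varepsilon_0<\varepsilon<1$, take $c\le\varepsilon_0^5/3$. Then $\Delta\le1/3$ and $p\le2/5$, so the formula is satisfiable whp by [2] and has no branching tree at all. This proves the lower bound.

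**Theorem 6.2.** There is an absolute constant $c>0$ with the following property. Fix $0<\varepsilon<1$ and $\Delta\le c\varepsilon^{-5}$. Whp the clausewise relaxation of $\Phi(n,\varepsilon,\Delta)$ is feasible, and hence so are the gap and Karloff–Zwick relaxations. Moreover, whp every branching tree has $2^{\Omega(n)}$ leaves, where the implied constant depends on $\varepsilon$.

To return to the parameters of [6], write $(1-p)\alpha=(1+\varepsilon)/2$ and $\Delta=p\alpha$. For $p\ge1/2$ and $0<\varepsilon<1$, we have $\frac14\le(1-p)\Delta\le1$. Theorems 4.4 and 6.2, with monotonicity in $\alpha$, give the following.

**Corollary 6.3.** There are absolute constants $p_0<1$ and $c,C>0$ such that, for fixed $p\in(p_0,1)$ and $\alpha$, a random $(2+p)$-SAT formula with $\alpha n$ clauses whp has these properties.

1. If $(1-p)\alpha\le\frac12+c(1-p)^{1/5}$, the clausewise relaxation is feasible and every branching tree has $2^{\Omega(n)}$ leaves.
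2. If $(1-p)\alpha\ge\frac12+C(1-p)^{1/5}$, the gap relaxation is infeasible.
3. If $(1-p)\alpha\ge\frac12+C(1-p)^{3/10}$, the gap relaxation with triangle inequalities is infeasible.

## 7. Conclusions and future research

On large random formulae with 2-clause density between $1/2$ and $1$, one constraint per clause is nearly as good as all of them. Quadratic cuts from single clauses, even with subexponential branching, reduce the required number of 3-clauses by at most an absolute constant factor. A linear number of triangle inequalities along the 2-core reduces it by a factor of order at least $\varepsilon^{-5/3}$.

Our constants have not been optimized, and the results make no numerical prediction at the sizes tested in [6]. We do not know whether the gap and Karloff–Zwick relaxations have different leading constants, or at which value of $p$ they first improve asymptotically on testing the 2-clauses alone. The exponent $10/3$ is only an upper bound. The true exponent for triangle inequalities, and for higher levels of the semidefinite hierarchies, remains to be found.
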